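# An Accelerated Proximal Bundle Method with the Optimal Rate Beyond Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Yin, Yang, and Wu proved that a proximal bundle method with momentum converges at the rate $O(LR^2/k^2)$ on $L$-smooth convex functions, where $R$ is the initial distance to a solution. We extend the $1/k^2$ rate to nonsmooth objectives that depend on $m$ hidden smooth components, such as a maximum of $m$ convex $L$-smooth functions. Our method sees one function value and one subgradient per iteration. After an initial phase of $m$ times a logarithm, its error is $O(mLR^2/k^2)$, which is optimal among deterministic methods up to an absolute constant. Under quadratic growth with modulus $\mu$, the leading term of its complexity is $O\big((m+\sqrt{mL/\mu})\log(1/\varepsilon)\big)$. The best previous bound we know of for finite maxima with this oracle is $O\big(m(1+\sqrt{L/\mu})\log(1/\varepsilon)\big)$.

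## I. Introduction

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),\tag{1}$$

where $f$ is convex and possibly nondifferentiable. The objective is available only through an oracle that returns $f(x)$ and one subgradient at a query point $x$.

For $L$-smooth $f$, Zheng et al. [1] insert a bundle model into Nesterov's momentum scheme [2], [3]. Their accelerated proximal bundle method (APBM) uses the step-size $1/L$ and satisfies

$$f(x^k)-f(x^\star)\le \frac{2LR^2}{(k+1)^2},\qquad R=\|x^0-x^\star\|.\tag{2}$$

Accelerated bundle methods with inner loops appear in [4], [5]. On smooth functions, the worst case is fully understood. The optimized gradient method [6] gains a factor of about two over (2), this is the best possible [7], and versions with memory are available [8], [9]. We therefore improve (2) by weakening its hypothesis. Bundle methods were designed for nonsmooth problems, yet the proof of (2) uses the descent lemma, which fails at a kink.

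The basic nonsmooth example is a maximum of $m$ convex $L$-smooth functions. If all components can be differentiated at each step, accuracy $\varepsilon$ costs $O(m\sqrt{LR^2/\varepsilon})$ gradients [10, Section 2.3]. Randomized methods that access individual components are studied in [11]. When the components are hidden, bundle methods can still exploit them [12]. The strongest results we know of are due to Lin and Zhang [13], [14]. For functions with $m$ unknown smooth pieces and quadratic growth, their accelerated proximal bundle method needs

$$O\big(m(1+\sqrt{L/\mu})\log(1/\varepsilon)\big)\tag{3}$$

oracle calls [14, Theorem 5.1]. This is $m$ times the smooth complexity.

We show that, for finite maxima and for a larger composite class, the correct factor is $\sqrt m$. Our contributions are:

1. We propose an ellipsoidal APBM (E-APBM), whose subproblem places an ellipsoid, in place of a point, in the epigraph of the cutting-plane model.
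2. We prove an $O(1/k^2)$ rate for every step-size when $f$ is a composition of a nonsmooth function with $m$ smooth ones. The step-size $m/L$ gives $O(mLR^2/k^2)$. The case $m=1$ recovers (2) up to an absolute constant.
3. With restarts, we replace the factor $m\sqrt{L/\mu}$ in (3) by $\sqrt{mL/\mu}$ on this class.
4. We prove a matching lower bound $mLR^2/(8(k+m)^2)$.

Section II presents the method, Section III its guarantees, and Section IV the lower bound. Section V concludes, and the Appendix contains the proofs.

**Notations and definitions.** The norm $\|\cdot\|$ is Euclidean, and $\|b\|_S=\sqrt{b^TSb}$ for $S\succ0$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A *cut* at $w$ is an affine function $\ell(x)=f(w)+\langle g,x-w\rangle$ with $g\in\partial f(w)$. For a convex function $\phi$ and the step-size $\gamma>0$, let

$$M_\phi(y)=\min_z\ \phi(z)+\frac1{2\gamma}\|z-y\|^2 .$$

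If $a$ is affine with slope $s$, then $M_a(y)=a(y)-\frac\gamma2\|s\|^2$, attained at $y-\gamma s$. Finally, $P=\operatorname{diag}(I_n,0)$ has order $n+1$.

## II. Algorithm

We first construct the method. We then give two properties of its subproblem that hold for every convex $f$.

### A. Algorithm development

**APBM.** Given a bundle $\mathcal B$ of cuts $\ell_i$ with slopes $g_i$, and an extrapolated point $y$, APBM minimizes $\theta+\frac1{2\gamma}\|x-y\|^2$ subject to $\theta\ge\ell_i(x)$ for all $i$. Near a steep kink, a tiny move of $x$ can satisfy a new cut, so an oracle call may barely raise the optimal value.

**The ellipsoidal subproblem.** Let $b_i=(-g_i,1)$. For $\tau>0$, set $r=\sqrt{2\gamma\tau}$ and consider

$$\begin{aligned}V(\mathcal B,y,\tau)=\min_{x,\ \theta,\ S\succ0}\quad&\theta+\frac1{2\gamma}\|x-y\|^2+\tau\,\omega(S)\\ \text{subject to}\quad&\theta-\ell_i(x)\ge r\|b_i\|_S\quad\text{for all }\ell_i\in\mathcal B,\end{aligned}\tag{4}$$

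where $S$ has order $n+1$ and $\omega(S)=\operatorname{tr}(PS)-n-\ln\det S$. The constraints say that the ellipsoid with center $(x,\theta)$ and shape matrix $r^2S$ lies above all cuts. Problem (4) is convex in $(x,\theta,S^{1/2})$. Setting $\tau=0$ gives the APBM subproblem.

**Lemma 1.** *For a nonempty finite bundle, (4) has a solution $(x,\theta,S)$ with Lagrange multipliers $\lambda_i\ge0$ summing to one. Put*

$$a=\sum_i\lambda_i\ell_i,\qquad s=\nabla a,\qquad\sigma_i=r\|b_i\|_S,\qquad\sigma=\sum_i\lambda_i\sigma_i .$$

*Then*

$$x=y-\gamma s,\qquad\sigma=\theta-a(x),\qquad S^{-1}=P+\gamma\sum_i\frac{\lambda_i}{\sigma_i}b_ib_i^T.\tag{5}$$

*Proof.* See Appendix A.

The method queries the oracle at $x$. If $f(x)>\theta$, the new cut excludes the center, and the iteration is a *null step*. Otherwise it is a *serious step*, and the aggregate cut $a$ has error at most $\sigma$ at $x$. We set $\tau=\eta/q$, where $q$ is a parameter and the tolerance $\eta$ is adjusted automatically.

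---

**Algorithm 1: Ellipsoidal Accelerated Proximal Bundle Method (E-APBM)**

**Initialization:** Choose $x^0$, $\gamma>0$, and $q>0$. Obtain a cut $\ell_0$ at $x^0$ with slope $g_0$, and stop if $g_0=0$. Set $\mathcal B=\{\ell_0\}$, $\bar a=\ell_0$, $\eta=\gamma\|g_0\|^2$, $y=x^0$, and $j=0$.

**For** $k=1,2,\dots$:

1. Solve (4) with $\tau=\eta/q$ to obtain $x,\theta,a,\sigma$.
2. If $\max\{\sigma,\ M_a(y)-M_{\bar a}(y)\}>\eta$, double $\eta$ and return to line 1.
3. Call the oracle at $x$ and add the cut to $\mathcal B$.
4. If $f(x)\le\theta$:
   - (a) If $j\ge1$ or $\|x-y\|^2\ge\gamma\eta$, increase $j$ by one, set $x^j=x$, and set $y=x^j+\frac{j-1}{j+2}(x^j-x^{j-1})$.
   - (b) Set $\bar a=a$ and divide $\eta$ by $4$.

---

Each iteration makes one oracle call. A serious step that fails the test in line 4(a) is called *idle*. Idle steps occur only before $x^1$ is produced, and they calibrate $\eta$. The method needs neither $R$, the optimal value, nor a target accuracy.

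**Remark 1.** Cutting through the center of a maximal inscribed ellipsoid is the method of Tarasov, Khachiyan, and Erlikh [15]. Lemma 2 below adapts their volume-reduction argument to a proximal objective. Regularized log-determinant potentials appear in [16], [17], [18], and volumetric centers are combined with gradient methods in [19]. Our serious steps form an inexact accelerated proximal point method [20]. The choice $\gamma=m/L$ parallels the balance that Catalyst [21] uses for finite sums.

### B. Properties of the subproblem (4)

A null step raises the optimal value by a fixed amount, however steep the new cut is.

**Lemma 2.** *Let $(x,\theta,S)$ solve (4), and let the cut $\ell$ satisfy $\ell(x)\ge\theta$. Then*

$$V(\mathcal B\cup\{\ell\},y,\tau)\ge V(\mathcal B,y,\tau)+\tau/5 .$$

*Proof.* See Appendix B.

The next lemma carries this progress over when $y$ and $\tau$ change. Because of it, a logarithmic cost is paid only once, instead of at every serious step.

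**Lemma 3.** *With $a$ and $\sigma$ as in Lemma 1, every $\mathcal B'\supseteq\mathcal B$, $y'\in\mathbb R^n$, and $\tau'>0$ satisfy*

$$\frac{V(\mathcal B',y',\tau')-M_a(y')}{\tau'}\ \ge\ \frac{V(\mathcal B,y,\tau)-M_a(y)}{\tau}-\frac{\sigma}{2\tau}\ln\frac{\tau'}\tau .$$

*Proof.* See Appendix C.

## III. Convergence Analysis

We replace the smoothness assumption of [1] with the following.

**Assumption 1.**

- (a) $f=\varphi\circ F$, where $F:\mathbb R^n\to\mathbb R^m$ is differentiable and $\varphi:\mathbb R^m\to\mathbb R$ is convex and Lipschitz.
- (b) For each $\pi$ in $\mathcal P=\bigcup_w\partial\varphi(F(w))$, the function $\langle\pi,F(\cdot)\rangle$ is convex and $L$-smooth.
- (c) The minimum $f^\star$ of $f$ is attained at some $x^\star$.

The method has no access to $\varphi$ or $F$, and the oracle may return any subgradient. Assumption 1(a)–(b) covers the following examples, in which each $f_p$ is convex and $L_p$-smooth.

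- **Smooth functions:** $m=1$ and $\varphi$ is the identity. This is the setting of [1].
- **Finite maxima:** $f=\max\{f_1,\dots,f_m\}$, with $L=\max_pL_p$.
- **Exact penalties:** $f=f_1+\sum_{p=2}^m\max\{f_p,0\}$, with $L=\sum_pL_p$. Such a function can have $2^{m-1}$ smooth pieces.
- **Norm penalties:** $f$ is $f_1$ plus any norm of an affine map into $\mathbb R^{m-1}$.

The key estimate bounds $\sigma$ independently of the dimension and of the number of cuts.

**Lemma 4.** *Under Assumption 1, the quantities in Lemma 1 satisfy, for every $z\in\mathbb R^n$,*

$$\sigma^2\le4(m+\gamma L)\,\tau\,\big(\sigma+f(z)-a(z)\big).$$

*Proof.* See Appendix D.

From now on $x^0$ is not optimal. With $F'$ denoting the Jacobian, define

$$G_\star=\sup_{\pi\in\mathcal P}\|F'(x^\star)^T\pi\|,\qquad G=G_\star+LR,\qquad\chi=\frac{\gamma G^2+R^2/\gamma}{f(x^0)-f^\star}.$$

The number $\chi$ enters the bounds only through an additive logarithm.

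**Theorem 1.** *Let Assumption 1 hold, let $\gamma>0$ be arbitrary, and let $q\ge512(m+\gamma L)$. For each $j\ge1$, Algorithm 1 produces $x^j$ within $20q\,(j+9\ln\chi)$ iterations, and*

$$f(x^j)-f^\star\le\frac{4R^2}{\gamma(j+1)^2}.$$

*Proof.* See Appendix E.

We now express this in terms of oracle calls. Let $\hat x^k$ be the latest iterate $x^j$ available after $k$ iterations. All constants hidden by $O(\cdot)$ below are absolute.

**Corollary 1.** *In the setting of Theorem 1, every $k\ge360q\ln\chi$ satisfies*

$$f(\hat x^k)-f^\star\le\frac{6400\,q^2R^2}{\gamma k^2}.$$

*For $\gamma=m/L$ and $q=1024m$, this reads*

$$f(\hat x^k)-f^\star=O\!\left(\frac{mLR^2}{k^2}\right).\tag{6}$$

*If $f$ is $L$-smooth and $m=1$, the better of $x^0$ and $\hat x^k$ satisfies (6) for every $k\ge1$.*

*Proof.* See Appendix F.

To compare with (3), suppose that $f(x)-f^\star\ge\frac\mu2\operatorname{dist}(x,X^\star)^2$ for all $x$, where $X^\star$ is the solution set. Let $x^\star$ be the solution nearest to the initial point. We *restart* the method whenever $j$ reaches

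$$J=\big\lceil6\sqrt{1+1/(\gamma\mu)}\,\big\rceil .$$

A restart takes $x^J$ as the new $x^0$ and the new $y$, resets $j$ to zero, and keeps $\mathcal B$, $\bar a$, and $\eta$. After a restart, the test in line 4(a) is always treated as passed.

**Corollary 2.** *Let Assumption 1 and quadratic growth hold, and take $\gamma=m/L$ and $q=1024m$. The restarted method finds a point with error at most $\varepsilon$ using*

$$O\!\left(\Big(m+\sqrt{\frac{mL}{\mu}}\Big)\ln\Big(2+\frac{f(x^0)-f^\star}{\varepsilon}\Big)+m\ln\chi\right)$$

*oracle calls, where $x^0$ and $\chi$ refer to the original starting point.*

*Proof.* See Appendix G.

**Remark 2.** Finite maxima satisfy both Assumption 1 and the piecewise smoothness condition of [14]. On them, Corollary 2 improves the coefficient of $\log(1/\varepsilon)$ in (3) by a factor of order $\min\{\sqrt m,\sqrt{L/\mu}\}$. For exact penalties the gain can be exponential in $m$, because (3) counts pieces and Corollary 2 counts components. In other respects [14] is more general: it allows constraints and arbitrary piece structures, uses limited memory, and does not need $L$.

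## IV. Worst-Case Example

The factor $m$ in (6) is necessary, even for maxima of quadratics. The example consists of $m$ orthogonal copies of a Nesterov-type chain [10, Section 2.1.2], revealed by a resisting oracle [22].

**Theorem 2.** *Let $m,k\ge1$, $L,R>0$, and $n\ge2k+m+1$. Consider a deterministic method that starts from $x^0$, makes $k$ oracle calls, and outputs $\hat x$. There exist a maximum $f$ of $m$ convex $L$-smooth quadratics, with $\|x^0-x^\star\|=R$ and $G_\star=0$, and a subgradient oracle for $f$, such that*

$$f(\hat x)-f^\star\ge\frac{mLR^2}{8(k+m)^2}.$$

*Proof.* See Appendix H.

Fix $m$, $L$, $R$, and an upper bound on $G_\star$. Unless $x^0$ is already $\varepsilon$-optimal, $\ln\chi$ grows at most logarithmically in $1/\varepsilon$. Corollary 1 and Theorem 2 therefore show that, for all sufficiently small $\varepsilon$, the dimension-free deterministic oracle complexity of this class is

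$$\Theta\big(\sqrt{mLR^2/\varepsilon}\big).$$

## V. Conclusion

The $1/k^2$ rate of a bundle method with momentum extends to nonsmooth functions of $m$ hidden smooth components. The price in oracle calls is a factor $\sqrt m$, and no deterministic method can avoid it.

The result concerns oracle complexity. Unlike APBM, the method takes null steps, stores all cuts, and solves log-determinant programs exactly. It needs upper bounds on $m$ and $L$. Its absolute constants are much larger than the one in (2), and we have not tested it numerically. We leave open whether limited memory and quadratic subproblems suffice for the same rate.

## Appendix

### A. Proof of Lemma 1

Fix a cut $\ell_i$. On the feasible set, the objective is at least

$$\ell_i(x)+\frac1{2\gamma}\|x-y\|^2+r\|b_i\|_S+\tau\omega(S).$$

Since $P+b_ib_i^T\succ0$, the sum $r\|b_i\|_S+\tau\operatorname{tr}(PS)$ grows at least like a positive multiple of $\sqrt{\operatorname{tr}S}$. On a sublevel set, therefore, $x$, $\theta$, and $S$ are bounded and $\det S$ is bounded away from zero. Hence a solution exists.

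Increasing $\theta$ strictly relaxes every constraint, so multipliers exist. Stationarity in $\theta$ gives $\sum_i\lambda_i=1$. Stationarity in $x$ and $S$ gives the first and third identities of (5). Complementary slackness gives the second. ∎

We record two consequences. First,

$$M_a(y)=a(x)+\frac1{2\gamma}\|x-y\|^2,\qquad\frac{V(\mathcal B,y,\tau)-M_a(y)}\tau=\frac\sigma\tau+\omega(S).\tag{7}$$

Second, put $u_i=S^{1/2}b_i/\|b_i\|_S$, $\nu_i=\lambda_i\sigma_i/\tau$, and $\hat P=S^{1/2}PS^{1/2}$. Then

$$\|u_i\|=1,\qquad\sum_i\nu_i=\frac\sigma\tau,\qquad I=\hat P+\frac12\sum_i\nu_iu_iu_i^T.\tag{8}$$

### B. Proof of Lemma 2

Let $V$ and $V'$ be the old and new optimal values. Write $w=(x,\theta)$, and let $(w',S')$ solve the new problem. Choose an invertible $T$ and numbers $\rho_l>0$ with $S'=TT^T$ and $S=T\operatorname{diag}(\rho_l^2)T^T$. The matrix $K=T\operatorname{diag}(\rho_l)T^T$ satisfies

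$$\det K=\sqrt{\det S\det S'},\qquad K\preceq\tfrac12(S+S'),\qquad\|b\|_K^2\le\|b\|_S\|b\|_{S'}\ \text{ for all }b.$$

Define

$$\bar w=\frac{w+w'}2,\qquad d=\frac{w'-w}{2r},\qquad S_1=K+dd^T,\qquad S_2=\frac{S+S'+2K}4 .$$

For an old cut, let $c_i(x,\theta)=\theta-\ell_i(x)$, an affine function with gradient $b_i$. Then $c_i(\bar w)>0$ and

$$r^2\|b_i\|_{S_1}^2\le c_i(w)c_i(w')+r^2\langle b_i,d\rangle^2=c_i(\bar w)^2,$$

$$r\|b_i\|_{S_2}\le\tfrac r2\big(\|b_i\|_S+\|b_i\|_{S'}\big)\le c_i(\bar w).$$

So $(\bar w,S_1)$ and $(\bar w,S_2)$ are feasible for the old problem.

The proximal term at $\bar w$ equals the average of its values at $w$ and $w'$, minus $\tau\|Pd\|^2$. For $p=1,2$ we also have $\operatorname{tr}(PS_p)\le\frac12\operatorname{tr}(P(S+S'))+\|Pd\|^2$. Therefore

$$V\le\frac{V+V'}2-\tau\ln\frac{\det S_p}{\det K},\qquad p=1,2.\tag{9}$$

Let $c$ be the affine function associated with the new cut, and let $b\ne0$ be its gradient. Since $c(w)\le0$,

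$$r\|T^Tb\|\le c(w')\le2r\langle b,d\rangle\le2r\|T^Tb\|\,\|T^{-1}d\|.$$

Thus $\|T^{-1}d\|\ge1/2$. With $\rho=\max_l\rho_l$, we obtain

$$\frac{\det S_1}{\det K}=1+d^TK^{-1}d\ge1+\frac1{4\rho},\qquad\frac{\det S_2}{\det K}=\prod_l\frac{(1+\rho_l)^2}{4\rho_l}\ge\frac{(1+\rho)^2}{4\rho}.$$

The first ratio is at least $9/8$ if $\rho\le2$, and the second is at least $9/8$ if $\rho\ge2$. By (9), $V'-V\ge2\tau\ln(9/8)\ge\tau/5$. ∎

### C. Proof of Lemma 3

Let $(x',\theta',S')$ attain $V'=V(\mathcal B',y',\tau')$, and let $r'=\sqrt{2\gamma\tau'}$. Averaging the constraints from $\mathcal B$ with weights $\lambda_i$ gives

$$\frac{V'-M_a(y')}{\tau'}\ge\frac{r'}{\tau'}\sum_i\lambda_i\|b_i\|_{S'}+\omega(S').\tag{10}$$

Write $S'=S^{1/2}e^XS^{1/2}$ with $X$ symmetric. Jensen's inequality gives $u_i^Te^Xu_i\ge\exp(u_i^TXu_i)$. Using $e^t\ge1+t$, we get

$$\frac{r'}{\tau'}\lambda_i\|b_i\|_{S'}=\nu_i\sqrt{\frac\tau{\tau'}\,u_i^Te^Xu_i}\ \ge\ \nu_i\Big(1-\frac12\ln\frac{\tau'}\tau+\frac12u_i^TXu_i\Big).$$

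Since $e^X\succeq I+X$, we also have $\omega(S')\ge\omega(S)+\operatorname{tr}(\hat PX)-\operatorname{tr}X$.

Insert both bounds in (10). By (8), the terms in $X$ cancel, which leaves $\frac\sigma\tau+\omega(S)-\frac\sigma{2\tau}\ln\frac{\tau'}\tau$. The claim follows from (7). ∎

### D. Proof of Lemma 4

For $\pi\in\partial\varphi(F(w))$, let $f_{w,\pi}(z)=f(w)+\langle\pi,F(z)-F(w)\rangle$. This is a convex $L$-smooth minorant of $f$ that is exact at $w$. In particular, $f$ is convex. The directional derivative of $f$ at $w$ along $d$ is $\max_{\pi\in\partial\varphi(F(w))}\langle\pi,F'(w)d\rangle$, so $\partial f(w)=F'(w)^T\partial\varphi(F(w))$. Every cut $\ell_i$ is therefore the tangent at some $w_i$ of some $f_{w_i,\pi_i}$.

A convex $L$-smooth function $\phi$ satisfies [10, Theorem 2.1.5]

$$\phi(z)\ge\phi(w)+\langle\nabla\phi(w),z-w\rangle+\frac1{2L}\|\nabla\phi(z)-\nabla\phi(w)\|^2 .$$

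Apply this to $f_{w_i,\pi_i}\le f$ and put $\xi_i=F'(z)^T\pi_i-g_i$. We obtain

$$\|\xi_i\|^2\le2L\big(f(z)-\ell_i(z)\big).\tag{11}$$

Let $U=\operatorname{range}(F'(z)^T)\times\mathbb R$. Then $\dim U\le m+1\le2m$ and $b_i-(\xi_i,0)\in U$. Let $\Pi$ be the orthogonal projector onto $S^{1/2}U$. By (8), $\hat P\preceq I$, so $S^{1/2}P$ has operator norm at most one. Consequently $\|(I-\Pi)S^{1/2}b_i\|\le\|\xi_i\|$, and

$$\sigma_i\le\sigma_i\|\Pi u_i\|+r\|\xi_i\|.\tag{12}$$

Multiplying the last identity of (8) by $\Pi$ and taking traces gives $\sum_i\lambda_i\sigma_i\|\Pi u_i\|^2\le4m\tau$. Average (12) with weights $\lambda_i$, and use (11) and the Cauchy–Schwarz inequality:

$$\sigma\le\sqrt{4m\tau\,\sigma}+\sqrt{4\gamma L\tau\,\big(f(z)-a(z)\big)}.$$

A second application of Cauchy–Schwarz proves the lemma. ∎

The same minorants give a growth bound. Put $G(x)=G_\star+L\|x-x^\star\|$. Then $\|F'(x)^T\pi\|\le G(x)$ for all $\pi\in\mathcal P$, and in particular $\|g_0\|\le G$. The descent lemma for $f_{z,\pi}$, with $\pi\in\partial\varphi(F(z))$, yields

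$$f(z)\le f(x)+G(x)\|z-x\|+\frac L2\|z-x\|^2\qquad\text{for all }x,z.\tag{13}$$

### E. Proof of Theorem 1

A *cycle* is a maximal run of null steps, possibly empty, together with the serious step that follows it. During a cycle, $y$ and $\bar a$ are fixed. Its *initial gap* is $\Gamma=M_f(y)-M_{\bar a}(y)\ge0$. Write $\eta_{\rm in}=\gamma\|g_0\|^2$.

**Step 1: the tolerance.** We claim that

$$\text{every serious step satisfies}\quad 0\le f(x)-a(x)\le\eta/64,\tag{14}$$

$$\text{line 2 doubles }\eta\text{ only when }\eta<\Gamma.\tag{15}$$

By Lemma 4 and the choice of $q$,

$$128\,\sigma^2\le\eta\,\big(\sigma+f(z)-a(z)\big)\qquad\text{for all }z.\tag{16}$$

At a serious step, $f(x)-a(x)\le\theta-a(x)=\sigma$. Taking $z=x$ in (16) gives $\sigma\le\eta/64$, which proves (14).

For (15), if $M_a(y)-M_{\bar a}(y)>\eta$, then $\Gamma>\eta$ because $a\le f$. Suppose instead that $\sigma>\eta$. Since $\bar a$ is a convex combination of stored cuts, $\theta\ge\bar a(x)$. Hence $M_a(y)+\sigma\ge M_{\bar a}(y)$. If $z$ attains $M_f(y)$, then

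$$f(z)-a(z)\le M_f(y)-M_a(y)\le\Gamma+\sigma .$$

Now (16) gives $128\sigma<2\sigma+\Gamma$, so again $\Gamma>\eta$.

By (15), a cycle contains finitely many doublings. After the last one, each null step raises $V$ by at least $\tau/5$, by Lemma 2. Any fixed ellipsoid inside the epigraph of $f$ is feasible for every bundle, so it bounds $V$ from above. Every cycle therefore ends.

**Step 2: counting iterations.** Suppose that iteration $k$ ends the $T$-th cycle, with query point $x$ and tolerance $\eta$. Let $\bar G\ge\max\{G,G(x)\}$ and $\bar\eta\ge\max\{\eta,\gamma\bar G^2\}$. We show that, however $y$ is updated at serious steps,

$$k\le20qT+10q\ln(\bar\eta/\eta_{\rm in}).\tag{17}$$

At line 3 of each iteration, define

$$B=\frac{M_a(y)-M_{\bar a}(y)}\tau,\qquad H=\frac{V-M_a(y)}\tau,\qquad\Psi=B+H+2q\ln\eta,$$

where $V$ is the value of the subproblem just solved. Line 2 guarantees $B\le q$ and $\sigma/\tau\le q$. Let primes refer to the next iteration. There are three cases.

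- *Null step with $\eta'=\eta$.* Lemma 2 gives $\Psi'\ge\Psi+1/5$.
- *Null step with $\eta'\ge2\eta$.* Lemma 3 gives $B'+H'\ge\frac\eta{\eta'}B+H-\frac q2\ln\frac{\eta'}\eta$. Since $\frac\eta{\eta'}B\ge B-q$ and $q\ge512$,
$$\Psi'-\Psi\ge-q+\tfrac32q\ln2\ge1/5 .$$
- *Serious step.* Here $\bar a'=a$ and $\eta'\ge\eta/4$. Lemma 3 gives $B'+H'\ge H-\frac\sigma{2\tau}\ln\frac{\eta'}\eta$, so
$$\Psi'-\Psi\ge-q+\Big(2q-\frac\sigma{2\tau}\Big)\ln\frac{\eta'}\eta\ge-q-2q\ln4\ge\frac15-4q .$$

Summing over the iterations gives

$$\Psi_k-\Psi_1\ge\frac{k-1}5-4q(T-1).\tag{18}$$

In the first iteration, $a=\bar a=\ell_0$ and $S^{-1}=P+\gamma b_0b_0^T/\sigma$. This implies $\det S=\|b_0\|_S^2=\sigma/\gamma$ and $\operatorname{tr}(PS)=n$. It follows that $\sigma=2\tau$, no doubling occurs, and $H=2+\ln\big(q/(2\|g_0\|^2)\big)$. Thus

$$\Psi_1\ge-2\ln\bar G+2q\ln\eta_{\rm in}.\tag{19}$$

To bound $\Psi_k$, put $\bar\tau=\bar\eta/q$ and $\bar r=\sqrt{2\gamma\bar\tau}$. By (13), each cut satisfies

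$$\ell_i(x)+\bar r\|g_i\|=\max_{\|z-x\|\le\bar r}\ell_i(z)\le f(x)+\bar G\bar r+L\bar r^2/2 .$$

Hence the triple $\big(x,\ f(x)+2\bar G\bar r+L\bar r^2/2,\ \operatorname{diag}(I_n,\bar G^2)\big)$ is feasible in (4) with parameter $\bar\tau$. By (7) and (14),

$$\frac{V(\mathcal B,y,\bar\tau)-M_a(y)}{\bar\tau}\le\frac q{64}+2\sqrt{2q}+\gamma L-2\ln\bar G\le q-2\ln\bar G .$$

Lemma 3 then gives $H\le q-2\ln\bar G+\frac q2\ln(\bar\eta/\eta)$. Therefore $\Psi_k\le2q-2\ln\bar G+2q\ln\bar\eta$. Together with (18) and (19), this proves (17).

**Step 3: momentum.** Let $y^j,a_j,s_j,\eta_j$ be the values at line 3 of the iteration that produces $x^j$, and let $\Gamma_j$ be the initial gap of its cycle. Put

$$t_j=\frac{j+1}2,\qquad\beta_j=\frac{t_j-1}{t_{j+1}},\qquad v_j=f(x^j)-f^\star,\qquad e_j=f(x^j)-a_j(x^j).$$

Then $y^1=x^0$ and $y^{j+1}=x^j+\beta_j(x^j-x^{j-1})$. By (14) and (15),

$$e_j\le\eta_j/64,\qquad\eta_{j+1}\le\eta_j/4+2\Gamma_{j+1}.\tag{20}$$

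Let $z^0=x^0$ and $z^j=t_jx^j-(t_j-1)x^{j-1}$. The update rules give $z^j=z^{j-1}-\gamma t_js_j$. Also, $x^j$ is a convex combination of $z^1,\dots,z^j$.

For every $z$ we have $f(z)\ge f(x^j)-e_j+\langle s_j,z-x^j\rangle$. Use this at $x^{j-1}$ with weight $t_j(t_j-1)$ and at $x^\star$ with weight $t_j$:

$$\begin{aligned}t_j^2v_j-t_j(t_j-1)v_{j-1}&\le t_j^2e_j+t_j\langle s_j,z^j-x^\star\rangle\\&=t_j^2e_j+\frac{\|z^{j-1}-x^\star\|^2-\|z^j-x^\star\|^2}{2\gamma}-\frac\gamma2t_j^2\|s_j\|^2 .\end{aligned}$$

Fix $N\ge1$ and define

$$Z=t_N^2v_N+\frac\gamma2\sum_{j=1}^Nt_j^2\|s_j\|^2,\qquad E=\frac1{64}\sum_{j=1}^Nt_j^2\eta_j .$$

Since $t_1=1$ and $t_j(t_j-1)\le t_{j-1}^2$, summation yields

$$Z+\frac{\|z^N-x^\star\|^2}{2\gamma}\le\frac{R^2}{2\gamma}+E.\tag{21}$$

We next bound $E$. Because $a_j$ is an affine minorant of $f$,

$$a_j(y^{j+1})\ge(1+\beta_j)\big(f(x^j)-e_j\big)-\beta_jf(x^{j-1}).$$

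Moreover, $M_f(y^{j+1})\le f(x^{j+1})+\frac\gamma2\|s_{j+1}\|^2$. Hence

$$\Gamma_{j+1}\le(v_{j+1}-v_j)-\beta_j(v_j-v_{j-1})+2e_j+\frac\gamma2\big(\|s_j\|^2+\|s_{j+1}\|^2\big).$$

Multiply by $t_{j+1}^2$ and sum over $1\le j<N$. As $\beta_1=0$, the function values contribute $\sum_{j=2}^Nc_j(v_j-v_{j-1})$, where $c_N=t_N^2$ and

$$c_j=t_j^2-t_{j+1}^2\beta_j=\frac{t_j+1}2\qquad\text{for }j<N.$$

These coefficients are positive and nondecreasing, and $v_j\ge0$. Summation by parts bounds the contribution by $t_N^2v_N$. Using $t_{j+1}^2\le\frac94t_j^2$ for the other terms, we get

$$\sum_{j=2}^Nt_j^2\Gamma_j\le\frac92E+\frac{13}4Z .$$

By (20), $64E\le\eta_1+36E+9E+\frac{13}2Z$, that is, $19E\le\eta_1+\frac{13}2Z$. Combining this with (21) and with $t_N^2\eta_N\le64E$ gives

$$25Z+\frac{19}\gamma\|z^N-x^\star\|^2\le\frac{19}\gamma R^2+2\eta_1,\qquad t_N^2\eta_N\le4\eta_1+22Z.\tag{22}$$

The derivation of (22) did not use the test in line 4(a). That test ensures $\eta_1\le\gamma\|s_1\|^2\le2Z$. Consequently, for every $N\ge1$,

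$$Z\le R^2/\gamma,\qquad\|x^N-x^\star\|\le R,\qquad\eta_N\le30R^2/\gamma.\tag{23}$$

The first inequality gives the error bound of the theorem.

**Step 4: idle steps.** We have $v_0\le\|g_0\|R\le GR\le\chi v_0/2$. Thus $\chi\ge2$ and $\eta_{\rm in}\ge\gamma v_0^2/R^2\ge v_0/\chi$.

The first cycle has $\Gamma\le\eta_{\rm in}/2$. After an idle step with tolerance $\eta$, the point $y$ is unchanged, so the next cycle has $\Gamma\le f(x)-a(x)\le\eta/64$. By (15), no doubling occurs before $x^1$ is produced.

Number the idle steps $i=0,1,\dots$. Step $i$ has $\eta=4^{-i}\eta_{\rm in}$, $x=x^0-\gamma s$, and $\|s\|<\sqrt{\eta/\gamma}\le2^{-i}G$. By (14) and $f(x)\ge\ell_0(x)$,

$$f^\star\ge a(x)+\langle s,x^\star-x\rangle\ge f(x^0)-\gamma G\|s\|-\eta/64-R\|s\| .$$

Hence $v_0\le2^{-i}\big(\frac{65}{64}\gamma G^2+GR\big)\le2^{1-i}\chi v_0$. There are therefore at most $\log_2(4\chi)\le5\ln\chi$ idle steps.

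Finally, apply (17) to the cycle that produces $x^j$. By (23), we may take $\bar G=G$ and $\bar\eta=30\chi v_0$. Then $T\le j+5\ln\chi$ and $\ln(\bar\eta/\eta_{\rm in})\le\ln(30\chi^2)\le7\ln\chi$. This gives

$$k\le20qj+170q\ln\chi\le20q(j+9\ln\chi).\qquad∎$$

### F. Proof of Corollary 1

Let $k\ge360q\ln\chi$. By Theorem 1, $\hat x^k=x^j$ with

$$j+1>\frac k{20q}-9\ln\chi\ge\frac k{40q}>2 .$$

Substituting this into the error bound proves the first two claims.

In the smooth case, $G=LR$ and $\chi=2LR^2/v_0$. If $k<360q\ln\chi$, then $v_0<2LR^2e^{-k/(360q)}$. Since $q=1024$, this is $O(LR^2/k^2)$, so $x^0$ itself satisfies (6). ∎

### G. Proof of Corollary 2

Number the rounds between restarts $p=0,1,\dots$. Let $R_p$ be the distance from the starting point of round $p$ to $X^\star$. Put $Q_p=R_p^2/\gamma+\eta_1/8$, using the value of $\eta_1$ in that round.

Inequalities (22) hold in each round, with the solution nearest to its starting point. Take $N=J$. They show that $x^J$ lies within $\sqrt{\gamma Q_p}$ of that solution, and that

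$$Z\le Q_p,\qquad t_J^2\eta_J\le54Q_p .$$

The first cycle of the next round has $\Gamma\le f(x^J)-M_{a_J}(x^J)=e_J+\frac\gamma2\|s_J\|^2$. By (14) and (15), its final tolerance is at most

$$\frac9{32}\eta_J+\gamma\|s_J\|^2\le\frac{18Q_p}{t_J^2}.$$

Quadratic growth gives $R_{p+1}^2\le2Q_p/(\mu t_J^2)$. Since $t_J^2\ge9\big(1+1/(\gamma\mu)\big)$,

$$Q_{p+1}\le\Big(\frac2{\gamma\mu}+\frac94\Big)\frac{Q_p}{t_J^2}\le\frac{Q_p}4 .$$

Let $v_0$ be the error at the original starting point. In round $0$ we have $\eta_1\le2Z\le2R^2/\gamma$, so $Q_0\le5R^2/(4\gamma)\le5v_0/(2\gamma\mu)$. The error after round $p$ is therefore at most $Q_p/t_J^2\le4^{-p}v_0$. Including the idle steps, accuracy $\varepsilon$ is reached after

$$T=O\big(J\ln(2+v_0/\varepsilon)+\ln\chi\big)$$

cycles.

Round $0$ ends within distance $R$ of $x^\star$, and round $p\ge1$ moves the point by at most $2\sqrt{\gamma Q_p}\le2^{-p}\sqrt5R$. All rounds thus end within distance $4R$ of $x^\star$. We may apply (17) with $\bar G=4G$ and $\bar\eta=68\chi v_0$, which gives $k=O(qT+q\ln\chi)$. Since $q=1024m$ and $qJ=O(m+\sqrt{mL/\mu})$, the claim follows. ∎

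### H. Proof of Theorem 2

Translate so that $x^0=0$. Let $N=\lfloor k/m\rfloor+1$, so that $k<mN\le k+m$, and let $c=R/\sqrt{mN}$. For orthonormal vectors $u_{p,i}$, with $1\le p\le m$ and $1\le i\le N$, define

$$f_p(x)=\frac L8\Big[(c-\langle u_{p,1},x\rangle)^2+\sum_{i=1}^{N-1}\langle u_{p,i}-u_{p,i+1},x\rangle^2\Big],\qquad f=\max_pf_p .$$

Each $f_p$ is convex and $L$-smooth. All of them attain their minimum value $0$ at $x^\star=c\sum_{p,i}u_{p,i}$. Thus $f^\star=0$, $G_\star=0$, and $\|x^\star\|=R$. The oracle returns the gradient of the active component with the smallest index.

We choose the vectors during the run, in increasing order of $i$ for each $p$. Each new vector is orthogonal to all earlier vectors and to all queries so far, including the current one.

At a query $w$, every vector not yet chosen will be orthogonal to $w$. All values $f_p(w)$, and hence the selected index $p$, are therefore already determined. The gradient $\nabla f_p(w)$ involves only the vectors already chosen for $p$ and the next one, if any remains. We choose that next vector and answer the query. Later choices do not change this answer.

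After $k$ queries, at most $k<mN$ vectors have been chosen, so some $u_{p,N}$ is still free. Choose all remaining vectors orthogonal to $\hat x$ as well. This is possible because $n\ge mN+k+1$.

For this $p$ we have $\langle u_{p,N},\hat x\rangle=0$, so the $N$ quantities squared in $f_p(\hat x)$ sum to $c$. By Cauchy–Schwarz,

$$f(\hat x)\ge\frac{Lc^2}{8N}=\frac{mLR^2}{8(mN)^2}\ge\frac{mLR^2}{8(k+m)^2}.\qquad∎$$
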